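\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\setlist[enumerate]{label=(\arabic*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\Dfin}{\mathcal{D}_{\mathrm{fin}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\step}[1]{\textbf{$\blacktriangleright$ Step #1.}}

\title{When Support Vector Machines Need Positive Definiteness:\\
Sharp Thresholds for Sliced Wasserstein Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Support vector machines (SVMs) are often trained with a kernel
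$\exp(-d/\tau)$ that is not positive definite. We prove that, for data with a
density and a tuned bandwidth above the sampling scale, the SVM is consistent
if and only if the \emph{tangent norms} of $d$ are conditionally negative
definite. Sufficiency holds for every stationary point of the nonconcave
training problem, and necessity for its global maximizers. For the projected
and reflected Sliced Wasserstein distances $\SW_p$ and $\RW_p$ between
persistence diagrams with $N\ge3$ points, the criterion holds exactly when
$p\le2$. For the distances $d_p$ it holds exactly when $p=1$, and its Gaussian
version holds on every compact Riemannian manifold. On arbitrary distributions
of finite diagrams, the threshold for $\SW_p$ and $\RW_p$ drops to $p=1$. For
every $p>1$ we construct a noiseless problem on which the SVM does essentially
no better than a coin toss, for every bandwidth, every regularization parameter
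and every stationary point.
\end{abstract}

\section{Introduction}

An SVM can be trained with any symmetric kernel, but its statistical theory
assumes that the kernel is positive definite. Under this assumption and
universality, Steinwart \cite{St} proved that the SVM is consistent, that is,
its error tends to the smallest possible error. The kernel $\exp(-d/\tau)$ is
positive definite for all $\tau>0$ exactly when $d$ is conditionally negative
definite (CND) \cite{Sch}. This fails for many functions in use, such as the
distances $d_p$ between persistence diagrams \cite{RHBK,PB} and the squared
geodesic distance of a curved manifold \cite{FLH}. The Sliced Wasserstein
distance $\SW_1$ of Carri\`ere, Cuturi, and Oudot \cite{CCO} was designed to
avoid the problem.

Uribe Casta\~neda and Petrache \cite{UP} studied the distances $\SW_p$ of every
order and introduced their reflected variants $\RW_p$. They proved that $\RW_1$
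is CND, like $\SW_1$, and that $\SW_2$ and $\RW_2$ are not. Yet the kernels of
order $2$ were the most accurate in their benchmark, and they asked for which
data and procedures the loss of the CND property matters
\cite[Section~8]{UP}. We study this question for the SVM.

Earlier work on indefinite kernels shows that the usual solvers reach
stationary points \cite{LL,FCL}, interprets these points geometrically
\cite{Ha}, or replaces the SVM by another procedure \cite{BBS,LCO}. Feragen and
Hauberg \cite{FH} asked how likely a geodesic Gram matrix is to be positive
definite. To our knowledge, it was not known when the unmodified SVM, with an
indefinite kernel and a tuned bandwidth, is consistent.

\subsection*{Contributions}
\begin{enumerate}
\item \underline{A criterion for consistency.} For data with a density in
$\R^m$, the tuned SVM with kernel $\exp(-(d/\tau)^q)$ is consistent if and only
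if the $q$-th powers of the tangent norms of $d$ are CND
(Theorem~\ref{thm:tangent}). Thus the CND property is needed only
infinitesimally, and the triangle inequality is not needed at all.
\item \underline{The threshold $p=2$.} On diagrams with $N\ge3$ points, $\SW_p$
and $\RW_p$ satisfy the criterion if and only if $p\le2$. The criterion also
holds for $d_1$ and for geodesic Gaussian kernels, and it fails for $d_p$ with
$1<p\le\infty$ (Corollary~\ref{cor:examples}).
\item \underline{The threshold $p=1$.} On the space of all finite diagrams, the
SVM built from $\SW_p$ or $\RW_p$ can be made consistent for every distribution
if and only if $p=1$ (Theorem~\ref{thm:universal}). For $p>1$ it can fail even
when each diagram has a single long bar whose position determines the label.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and treats a fixed kernel.
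Section~\ref{sec:tangent} proves the criterion, and Section~\ref{sec:universal}
deals with arbitrary distributions of diagrams.

\section{Preliminaries}\label{sec:prelim}

In this section we recall the distances and the training problem. The material
is standard, except possibly for Proposition~\ref{prop:fixed}.

\subsection{Distances between persistence diagrams}

Let $\Dfin$ be the set of finite multisets in $\Omega=\{(b,e):b<e\}$. We call
$(x-\ell,x+\ell)$ the \emph{bar} with midpoint $x$ and half-length $\ell$. As in
\cite{UP}, $d_p$ is the $\ell^p$ cost of an optimal matching for the ground
norm $\|\cdot\|_\infty$, where points may be matched with the diagonal. A
symmetric function $d$ with $d(x,x)=0$ is \emph{CND} if
$\sum_{i,j}a_ia_jd(x_i,x_j)\le0$ whenever $\sum_ia_i=0$. We call $\|\cdot\|^q$
CND if $(v,v')\mapsto\|v-v'\|^q$ is.

\begin{definition}[\textbf{Sliced Wasserstein distances} \cite{CCO,UP}]
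Let $1\le p<\infty$, let $\pi_\theta(b,e)=b\cos\theta+e\sin\theta$, and let
$\W_p$ be the Wasserstein distance between counting measures of equal mass on
$\R$. Set
\[
d(A,B)^p=\frac1\pi\int_{-\pi/2}^{\pi/2}
\W_p^p\bigl(\pi_\theta(A\cup\iota B),\,\pi_\theta(B\cup\iota A)\bigr)\,d\theta .
\]
Then $d=\SW_p$ if $\iota$ is the orthogonal projection onto the diagonal, and
$d=\RW_p$ if $\iota$ is the reflection across it.
\end{definition}

We use two facts from \cite[Sections~3, 5 and~6]{UP}. The distances $\SW_1$ and
$\RW_1$ are CND metrics bounded by a multiple of $d_1$. On diagrams with at most
$N$ points, $\SW_p$ and $\RW_p$ are at least a positive multiple of $d_\infty$.

\subsection{Support vector machines}

Let $(x_i,y_i)_{i\le n}$ be independent samples from a distribution $P$ on
$X\times\{\pm1\}$. A function $f$ predicts $+1$ where $f\ge0$ and $-1$
elsewhere. Its \emph{excess error} is its probability of error minus the
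smallest possible one. \emph{With high probability} means with probability
tending to $1$ as $n\to\infty$.

\begin{definition}[\textbf{Solutions of the SVM}]
Let $k$ be a symmetric kernel and $C>0$. A vector $\alpha\in[0,C]^n$ is
\emph{feasible} if $\sum_i\alpha_iy_i=0$. A \emph{solution} consists of a
feasible $\alpha$ and an offset $b\in\R$ such that
$f=b+\sum_i\alpha_iy_ik(x_i,\cdot)$ satisfies
\begin{equation}\label{eq:kkt}
y_if(x_i)<1\ \Rightarrow\ \alpha_i=C,\qquad
y_if(x_i)>1\ \Rightarrow\ \alpha_i=0 .
\end{equation}
It is \emph{optimal} if $\alpha$ maximizes
$L(\alpha)=\sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)$
among feasible vectors.
\end{definition}

These are the Karush--Kuhn--Tucker conditions, so solutions correspond to the
stationary points of $L$, including all local maximizers. We write
$g_i=\alpha_iy_i/C\in[-1,1]$. By \eqref{eq:kkt}, every function $h$ satisfies
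\begin{equation}\label{eq:hinge}
(1-y_if(x_i))_+=|g_i|-g_if(x_i)
\le(1-y_ih(x_i))_++g_i\bigl(h(x_i)-f(x_i)\bigr).
\end{equation}
Let $R(h)=\int(1-yh(x))_+\,dP$, let $R_n$ be its empirical version, and let
$R^*=\inf_hR(h)$. If $\hat f$ is $f$ clipped to $[-1,1]$, then the excess error
of $f$ is at most $R(\hat f)-R^*$ \cite{Zh}.

The next observation explains why the bandwidth has to be tuned.

\begin{proposition}[\textbf{A fixed indefinite kernel is inconsistent}]\label{prop:fixed}
Let $K$ be the Gram matrix of distinct points $z_1,\dots,z_r$, and suppose that
$v^\top Kv\le0$ for some nonzero zero-sum vector $v$. Then there is a noiseless
distribution on these points on which the error of every solution is bounded
below by a positive constant, for all $n$ and $C$.
\end{proposition}

\begin{proof}
By diagonalizing $K$ on the zero-sum vectors, we can choose such a $v$ with
$Kv=\mu v+t\mathbf 1$, $\mu\le0$ and $\sum_j|v_j|=1$. Give mass $|v_j|$ to
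$(z_j,\operatorname{sign}v_j)$. If $x_i=z_{j(i)}$, then
$\int yf\,dP=\sum_jv_jf(z_j)=\mu\sum_i\alpha_i|v_{j(i)}|\le0$. A function making
no error would have $\int yf\,dP>0$, so some atom is misclassified.
\end{proof}

\section{The tangent criterion}\label{sec:tangent}

We now let the bandwidth vary. Throughout this section, $X\subseteq\R^m$ is
open, $0<q\le2$, and $k_\tau=\exp(-(d/\tau)^q)$. We fix any sequence $t_n\to0$
with $nt_n^m/\log n\to\infty$. Thus $t_n$ may be only slightly larger than the
spacing of the sample.

\begin{definition}[\textbf{Locally normed distance}]\label{def:normed}
A continuous symmetric function $d:X\times X\to[0,\infty)$ with $d(x,x)=0$ is
\emph{locally normed} if the following hold for every $x\in X$.
\begin{enumerate}
\item There is a \emph{tangent norm} $\|\cdot\|_x$ with
$d(z,z')/\|z-z'\|_x\to1$ as $z,z'\to x$, $z\ne z'$.
\item If $z_j\to x$ and $d(z_j,z_j')\to0$, then $z_j'\to x$.
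\end{enumerate}
\end{definition}

\begin{theorem}[\textbf{Consistency is decided by the tangent norms}]\label{thm:tangent}
Let $d$ be locally normed.
\begin{enumerate}
\item Suppose that $\|\cdot\|_x^q$ is CND for every $x$. Let the marginal of $P$
on $X$ have a density, and let $\varepsilon>0$. Then, for every sufficiently
large constant $c$, with high probability every solution with $\tau=t_n$ and
$C=c/(nt_n^m)$ has excess error at most $\varepsilon$.
\item Suppose that $\|\cdot\|_x^q$ is not CND for some $x$. Then there are a
distribution $P$, whose marginal is uniform on a cube, and $\varepsilon_0>0$ such
that, with high probability, every optimal solution for every $\tau\ge t_n$ and
every $C>0$ has excess error at least $\varepsilon_0$.
\end{enumerate}
\end{theorem}

In case (1), Hoeffding's inequality shows that selecting $c$ from
$\{1,\dots,n\}$ on $n$ validation points is consistent for every such $P$,
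whichever stationary points the solver returns. In case (2), no rule for
selecting $\tau\ge t_n$ and $C$ makes the optimal solutions consistent.

Let $X_N\subseteq\R^{2N}$ be the open set of $N$-tuples of bars with strictly
increasing midpoints. Up to a null set, it is the set of diagrams with $N$
points.

\begin{corollary}[\textbf{Examples}]\label{cor:examples}
Let $N\ge3$.
\begin{enumerate}
\item For $\exp(-\SW_p/\tau)$ and $\exp(-\RW_p/\tau)$ on $X_N$, case (1) of
Theorem~\ref{thm:tangent} holds if $1\le p\le2$, and case (2) holds if $p>2$.
\item For $\exp(-d_p/\tau)$ on $X_N$, case (1) holds if $p=1$, and case (2)
holds if $1<p\le\infty$.
\item For the geodesic distance of a compact connected Riemannian manifold
without boundary, case (1) holds for every $q\le2$.
\end{enumerate}
\end{corollary}

\paragraph{Strategy of the proofs.}
After normalization, the SVM depends on $C$ through one number $c$. In case (1),
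the negative part of the kernel vanishes as $\tau\to0$, and \eqref{eq:hinge}
bounds the loss of every stationary point. In case (2), we make the labels only
weakly informative and slightly unbalanced. If $c$ is small, an accurate
classifier would have almost all weights equal to $C$, which is not feasible. If
$c$ is large, its weights can be replaced by weights with a larger value of $L$.

\subsection{Auxiliary lemmas}

Set $\sigma=\min\{\tau,1\}$ and
\[
(\kappa,c)=(\tau^{-m}k_\tau,\ nC\tau^m)\ \text{ if }\tau\le1,\qquad
(\kappa,c)=(\tau^{q}(k_\tau-1),\ nC\tau^{-q})\ \text{ if }\tau>1 .
\]
Since $\sum_ig_i=0$, in both cases
\begin{equation}\label{eq:normal}
f=b+\frac cn\sum_ig_i\kappa(x_i,\cdot),\qquad
\frac{L(\alpha)}{nC}=\frac1n\sum_i|g_i|-\frac c{2n^2}\sum_{i,j}g_ig_j\kappa(x_i,x_j).
\end{equation}
Let $Y\subseteq X$ be a finite union of closed dyadic cubes. We write
$\kappa u=\int_Y\kappa(\cdot,x')u(x')\,dx'$ and $\langle u,v\rangle=\int_Yuv$. By
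Definition~\ref{def:normed} and compactness, there is $\Lambda$ such that
\begin{equation}\label{eq:bilip}
d(x,x')\le\Lambda|x-x'|\ \text{ on }Y\times Y,\qquad
d(x,x')\ge\min\{1,|x-x'|\}/\Lambda\ \text{ on }Y\times X .
\end{equation}
Moreover, for every $\delta>0$, on each subset of $Y$ of sufficiently small
diameter $d$ is within a factor $1\pm\delta$ of one of the norms $\|\cdot\|_x$,
$x\in Y$.

\begin{lemma}[\textbf{The normalized kernel}]\label{lem:kernel}
The following hold on $Y$, the first two uniformly in $\tau>0$.
\begin{enumerate}
\item $|\kappa(x,x')|\le\Lambda'\sigma^{-m}\exp(-(|x-x'|/\Lambda'\sigma)^q)$ for
some constant $\Lambda'$.
\item $\sigma^m|\kappa(x,x')-\kappa(z,z')|\to0$ as
$(|x-z|+|x'-z'|)/\sigma\to0$.
\item If $u$ is bounded, then $\kappa u\to au$ in $L^1(Y)$ as $\tau\to0$, where
$a(x)=\int e^{-\|v\|_x^q}\,dv$ is bounded above and away from $0$ on $Y$.
\item If every $\|\cdot\|_x^q$ is CND, then
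$\inf_{|u|\le1}\langle u,\kappa u\rangle\to0$ as $\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows from \eqref{eq:bilip}, using $|\kappa|\le d^q$ if $\tau>1$.

For $\tau$ bounded below, (2) follows from the uniform continuity of $d^q$. For
small $\tau$, item (1) lets us assume $|x-x'|\le M\tau$ with $M$ fixed. The four
points then lie in a small set, so
$|d(x,x')-d(z,z')|\le O(\delta M\tau)+\Lambda(|x-z|+|x'-z'|)$ with $\delta$ as
small as we wish.

For (3), substitute $x'=x+\tau v$. By (1), we get $\kappa u(x)\to a(x)u(x)$ at
interior Lebesgue points of $u$, and the convergence is bounded.

For (4), cut $Y$ into cubes on each of which $d$ is within a factor $1\pm\delta$
of a tangent norm. Let $\kappa'(x,x')$ be $\tau^{-m}e^{-\|x-x'\|^q/\tau^q}$, with
that norm, when both points lie in the same cube, and $0$ otherwise. By
Schoenberg's theorem $\kappa'$ is positive definite, and
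$\limsup_{\tau\to0}\iint|\kappa-\kappa'|=O(\delta)$. Now let $\delta\to0$.
\end{proof}

Choose dyadic numbers $s_n=o(t_n)$ and numbers $\varepsilon_n\to0$ with
$\varepsilon_n^2ns_n^m/\log n\to\infty$. We call the dyadic cubes of side $s_n$ in
$Y$ \emph{cells}. Let $G\subseteq Y$ be a set on which the marginal of $P$ has
density at most $M$. The sample is \emph{regular} on $G$ if, for every cell $I$
and label $y$, the empirical mass of $(I\cap G)\times\{y\}$ is within
$\varepsilon_n|I|$ of its true mass. This holds with high probability, by
Bernstein's inequality and a union bound over the $O(n)$ cells. Given numbers
$|g_i|\le1$, let $\bar g$ be the function equal to
$(n|I|)^{-1}\sum_{x_i\in I\cap G}g_i$ on each cell $I$.

\begin{lemma}[\textbf{Discretization}]\label{lem:cells}
For regular samples, uniformly in $\tau\ge t_n$ and in $(g_i)$, we have
$|\bar g|\le M+o(1)$ and
\[
\frac1n\sum_{x_i\in G}g_i\kappa(x_i,x)=\kappa\bar g(z)+o(1),\qquad
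\frac1{n^2}\sum_{x_i,x_j\in G}g_ig_j\kappa(x_i,x_j)
=\langle\bar g,\kappa\bar g\rangle+o(1),
\]
whenever $x$ and $z$ lie in the same cell. Replacing a function $|u|\le1$ by its
cell averages changes $\langle u,\kappa u\rangle$ by $o(1)$.
\end{lemma}

\begin{proof}
Each set $I\cap G$ contains at most $(M+2\varepsilon_n)n|I|$ sample points. Since
$s_n=o(\sigma)$, Lemma~\ref{lem:kernel}(1)--(2) gives
$\sum_{I'}|I'|\operatorname{osc}_{I\times I'}\kappa=o(1)$, uniformly in the cell
$I$. All the claims follow by summing over cells.
\end{proof}

\begin{lemma}[\textbf{Negative energy at every bandwidth}]\label{lem:negative}
Suppose that $\|\cdot\|_{x_0}^q$ is not CND. After a translation and a dilation
of the coordinates, $Y=[0,1]^m$ lies in $X$ and there is $e_0>0$ with the
following property. For every $\tau>0$, some $u$ on $Y$ satisfies $|u|\le1/5$,
$\int u=0$ and $\langle u,\kappa u\rangle\le-4e_0$.
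\end{lemma}

\begin{proof}
By smoothing and rescaling a finite violation of the CND property, we obtain
$u_0$ on the unit cube with $|u_0|\le1/5$, $\int u_0=0$ and
$\iint\|v-v'\|_{x_0}^qu_0(v)u_0(v')>0$. Take a cube around $x_0$ on which
$d/\|\cdot\|_{x_0}$ is close enough to $1$, and rescale it to $Y$. Then there is
$\beta>0$ such that the copy $u_Q$ of $u_0$ on any subcube $Q$ of side $s$ has
$\iint d^q\,u_Qu_Q\ge\beta s^{2m+q}$. On $Q\times Q$ we have
\[
\kappa=\text{const}-\sigma^{-m-q}d^q\,\bigl(1+O((s/\sigma)^q)\bigr).
\]
So, for $s=\zeta\sigma$ with a small fixed $\zeta$, we get
$\langle u_Q,\kappa u_Q\rangle\le-\frac12\beta\zeta^{m+q}s^m$. Take
$\lfloor1/s\rfloor^m\ge(2s)^{-m}$ subcubes with disjoint interiors and
$u=\sum\pm u_Q$ with independent random signs. The cross terms have mean zero, so
some choice of signs has
$\langle u,\kappa u\rangle\le-2^{-m-1}\beta\zeta^{m+q}$.
\end{proof}

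\subsection{Proofs of Theorem~\ref{thm:tangent} and Corollary~\ref{cor:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}(1)]
If only one label occurs, then $\alpha=0$, and \eqref{eq:kkt} shows that $f$
makes no error. Otherwise let $\pi_0>0$ be the smaller class probability, and let
$\rho$ be the density. Choose $h:X\to[-1,1]$, constant on each of finitely many
dyadic cubes and zero elsewhere, with $R(h)\le R^*+\varepsilon$. Fix any $c\ge1$
with $\frac1{4c}\int h^2/a\le\varepsilon$. All estimates below hold with high
probability, uniformly over the solutions.

\step{1} Truncation. Let $G=Y\cap\{\rho\le M\}$, for any $Y$ and $M$, and let
$f_G$ be $f$ without the terms with $x_i\notin G$. Then
$|f-f_G|\le\frac cn\sum_{x_i\notin G}\kappa(x_i,\cdot)$. The integral of this
bound over $G$, for the true or the empirical distribution, has expectation at
most
\[
cM\int_G\int_{X\setminus G}\kappa(x,x')\rho(x')\,dx'\,dx .
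\]
By \eqref{eq:bilip}, the inner integral is at most $o(1)$ plus a multiple of the
convolution of $\rho\mathbf 1_{X\setminus G}$ with an approximate identity. This
convolution converges in $L^1$ to a function that vanishes on $G$. Hence both
integrals of $|f-f_G|$ over $G$ are $o(1)$.

\step{2} The offset. Apply Step~1 and Lemma~\ref{lem:cells} to a fixed set $G_0$
of probability greater than $1-\pi_0/4$. We obtain $\Lambda_0$, independent of
$c$, such that $|f(x_i)-b|\le\Lambda_0c$ for all but $\pi_0n/3$ indices. Suppose
that $b>\Lambda_0c+1$. Then these indices have $f(x_i)>1$, so $g_i=0$ if $y_i=1$
and $g_i=-1$ if $y_i=-1$. This gives $\frac1n\sum_ig_i\le-\pi_0/3+o(1)$,
contradicting feasibility. By symmetry, $|b|\le\Lambda_0c+1$.

\step{3} The empirical loss. Now choose $Y$ containing the support of $h$, and
$M$, such that $(\Lambda_0c+3)P(x\notin G)\le\varepsilon$. We sum
\eqref{eq:hinge} over $x_i\in G$ and use
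$\sum_{x_i\in G}g_i=-\sum_{x_i\notin G}g_i$. By Step~1 and
Lemma~\ref{lem:cells},
\[
\frac1n\sum_{x_i\in G}(1-y_if(x_i))_+
\le R(h)+\langle\bar g,h\rangle-c\langle\bar g,\kappa\bar g\rangle
+|b|\,P(x\notin G)+o(1).
\]
With $u=h/(2ca)$, Lemma~\ref{lem:kernel}(3)--(4) gives
\[
-o(1)\le c\langle\bar g-u,\kappa(\bar g-u)\rangle
=c\langle\bar g,\kappa\bar g\rangle-\langle\bar g,h\rangle
+\frac1{4c}\int\frac{h^2}a+o(1).
\]
So the empirical loss on $G$ is at most
$R^*+2\varepsilon+|b|P(x\notin G)+o(1)$.

\step{4} The true loss. Clipping does not increase the loss. By
Lemma~\ref{lem:cells}, $f_G$ varies by $o(1)$ on each cell. So regularity and
Step~1 show that the true and empirical losses of $\hat f$ on $G$ differ by
$o(1)$. The loss of $\hat f$ outside $G$ is at most $2P(x\notin G)$. Therefore
$R(\hat f)\le R^*+3\varepsilon+o(1)$, which proves the claim since
$\varepsilon$ is arbitrary.
\end{proof}

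\begin{proof}[Proof of Theorem~\ref{thm:tangent}(2)]
Take $Y$ and $e_0$ from Lemma~\ref{lem:negative}, and let $\Lambda_1$ bound
$\int_Y|\kappa(x,x')|\,dx'$ for all $x\in Y$ and $\tau>0$. Let $\gamma\in(0,1/4)$
be small in terms of $e_0$ and $\Lambda_1$. Choose $E\subseteq Y$ of measure
$(1+\gamma)/2$ such that $E$ and its complement both meet every nonempty open
subset of $Y$ in positive measure; a suitable union of fat Cantor sets has this
property. Let $\chi=1$ on $E$ and $\chi=-1$ elsewhere, so that $\int\chi=\gamma$.
Let $x$ be uniform on $Y$, with $P(y=1\mid x)=\frac12+\gamma\chi(x)$. The excess
error of $f$ is $2\gamma$ times the measure of the set where its prediction
differs from $\chi$.

We use Lemma~\ref{lem:cells} with $G=Y$. For regular samples, the cell averages
of the labels satisfy
\[
|\bar y|\le3\gamma,\qquad\bar y\to2\gamma\chi\ \text{ in }L^1,\qquad
\frac1n\sum_iy_i\to2\gamma^2 .
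\]
If the statement fails, there is a sequence of regular samples, with
$n\to\infty$, and of optimal solutions with $\tau\ge t_n$ whose excess errors
tend to $0$. Passing to a subsequence, we assume that
$c\to c_\infty\in[0,\infty]$, and that $\tau$ either tends to $0$ or is bounded
below. Since $f$ predicts both labels, $|b|/c\le\Lambda_1+o(1)$. So $f/c$ is
bounded.

\step{1} A lower bound for $L$. Let $u$ be as in Lemma~\ref{lem:negative}. Each
cell $I$ contains at least $n|I|/5$ points of each label, so the cell averages of
$u$ are realized by a feasible vector. By \eqref{eq:normal},
Lemma~\ref{lem:cells} and optimality,
\begin{equation}\label{eq:opt}
L(\alpha)/(nC)\ge ce_0\qquad\text{for large }n .
\end{equation}

\step{2} The case $c_\infty=\infty$. Since $\int\bar g=0$,
\eqref{eq:normal} and \eqref{eq:opt} give
$-\langle\bar g,f/c\rangle\ge2e_0-o(1)$. Hence $\int|f|/c\ge e_0$ for large $n$.
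Since $\chi f=|f|$ outside a set of measure $o(1)$,
\[
\langle\bar y,\kappa\bar g\rangle=2\gamma\int\chi\,\frac{f-b}c+o(1)
\ge2\gamma e_0-2\Lambda_1\gamma^2-o(1).
\]
Consider the complementary weights $C-\alpha_i$, which correspond to $y_i-g_i$.
The mean of $y_i-g_i$ is $2\gamma^2+o(1)$. We decrease some of the positive
entries until the mean is zero, and obtain a feasible $g'$ with
$\|\bar g'-(\bar y-\bar g)\|_1=2\gamma^2+o(1)$. Then
\[
\langle\bar g',\kappa\bar g'\rangle-\langle\bar g,\kappa\bar g\rangle
=-2\langle\bar y,\kappa\bar g\rangle+O(\Lambda_1\gamma^2)\le-3\gamma e_0 .
\]
By \eqref{eq:normal}, this increases $L/(nC)$ by at least $c\gamma e_0-1$, which
is positive for large $n$. This contradicts optimality.

\step{3} If $c_\infty<\infty$, then $|f|\le8\gamma\Lambda_1c$ outside a set of
measure $o(1)$. Suppose first that $\tau$ is bounded below. The functions $f/c$
are then equicontinuous, by Lemma~\ref{lem:kernel}(2). By the choice of $E$,
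every fixed ball in $Y$ eventually contains points with $f\ge0$ and points with
$f<0$. So $f/c\to0$ uniformly.

Now let $\tau\to0$. Since $c$ is bounded, $f$ varies by $o(1)$ on each cell. If
$\chi(x)=1$ and $f(x)\ge0$, then $f>-1$ on the cell of $x$. By \eqref{eq:kkt},
all its negative sample points have $g_i=-1$, and so
$\bar g(x)\le\bar y(x)\le3\gamma$. By symmetry, $\chi\bar g\le3\gamma$ wherever
$f$ predicts $\chi$. Let $V_x$ be the set of points where $f$ does not predict
$\chi$ or where $\chi\ne\chi(x)$. Since $\kappa\ge0$,
\[
\chi(x)\,\kappa\bar g(x)\le3\gamma\Lambda_1+2\int_{V_x}\kappa(x,x')\,dx' .
\]
The last term tends to $0$ in $L^1$, by Lemma~\ref{lem:kernel}(1) and the
continuity of translations in $L^1$. Thus
$0\le\chi f\le\chi b+4\gamma\Lambda_1c$ outside a set of measure $o(1)$. Both
values of $\chi$ occur there, so $|b|\le4\gamma\Lambda_1c$, and the claim
follows.

\step{4} The case $c_\infty<\infty$. By Step~3 and regularity,
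$|f(x_i)|\le8\gamma\Lambda_1c_\infty+o(1)$ for all but $o(n)$ indices. If
$8\gamma\Lambda_1c_\infty<1$, these indices have $g_i=y_i$. Then
$\frac1n\sum_ig_i\to2\gamma^2\ne0$, contradicting feasibility. If
$8\gamma\Lambda_1c_\infty\ge1$, then
\[
\frac{L(\alpha)}{nC}=\frac1n\sum_i\Bigl(|g_i|-\frac12g_if(x_i)\Bigr)
\le1+4\gamma\Lambda_1c_\infty+o(1)\le12\gamma\Lambda_1c_\infty+o(1),
\]
which contradicts \eqref{eq:opt} because $12\gamma\Lambda_1<e_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
On $X_N$, all the distances are continuous and at least a multiple of
$d_\infty$. This gives Definition~\ref{def:normed}(2). We recall that a norm on
$\R^m$ is CND if and only if it has the form
$\int|\langle v,\xi\rangle|\,d\mu(\xi)$ for a finite measure $\mu$ on the sphere
\cite[Ch.~6]{Ko}.

(1) At $x\in X_N$, the $N$ bars and their images under $\iota$ are $2N$ distinct
points. For $z,z'$ near $x$, the matching by index is therefore the monotone one,
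except for a set of directions of measure $o(1)$. In those directions its cost is
still an upper bound. Hence, for $v=(v_1,\dots,v_N)$,
\[
\|v\|_x^p=\frac1\pi\int_{-\pi/2}^{\pi/2}\sum_{i=1}^N
\bigl(|\pi_\theta v_i|^p+|\pi_\theta\iota v_i|^p\bigr)\,d\theta .
\]
This is a subspace of $L^p$, whose norm is CND if $p\le2$ \cite{Sch}. Taking all
$v_i$ parallel to the diagonal gives a copy of $\ell_p^N$, whose norm is not CND
if $p>2$ and $N\ge3$ \cite{Do}.

(2) The tangent norm is the $\ell^p$ sum of the norms $\|v_i\|_\infty$, and
$\|(s+t,s-t)\|_\infty=|s|+|t|$. For $p=1$ we obtain $\ell_1^{2N}$, which is CND.
For $p>1$, consider the subspace with norm $((|s|+|t|)^p+|z|^p)^{1/p}$. If it
were CND, the jump of its derivative in $s$ at $(0,1,z)$ would be
$2\int_{\xi_2+z\xi_3=0}|\xi_1|\,d\mu$. This equals $2\mu(\{\pm e_1\})$ for all but
countably many $z$. But the jump is $2(1+|z|^p)^{1/p-1}$, or, for $p=\infty$, it
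is $2$ if $|z|<1$ and $0$ if $|z|>1$.

(3) Use normal coordinates on the complement of a cut locus, which has full
measure. The tangent norms are Euclidean, and $|\cdot|^q$ is CND for $q\le2$
\cite{Sch}.
\end{proof}

\section{Failure of every tuning for $p>1$}\label{sec:universal}

Section~\ref{sec:tangent} assumed a density and a fixed number of points. We now
allow every distribution on $\Dfin$, with the Borel sets of $d_1$. The first item
below follows from standard arguments, and the second is new. Unlike
Theorem~\ref{thm:tangent}(2), it covers all stationary points and all bandwidths.

\begin{theorem}[\textbf{Universal consistency holds only for $p=1$}]\label{thm:universal}
Let $d$ be $\SW_p$ or $\RW_p$, and let $k_\tau=\exp(-d/\tau)$.
\begin{enumerate}
\item Let $p=1$, fix $\tau>0$ and take $C=n^{-1/2}$. For every $P$, the excess
error of every solution tends to $0$ in probability.
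\item Let $p>1$ and $0<\varepsilon<1/2$. There is a distribution $P$ in which each
diagram consists of one bar of half-length $1$ and of other bars of total length
at most $\varepsilon$, and the label is the sign of the midpoint of the long bar,
with the following property. With high probability, every solution for every
$\tau>0$ and every $C>0$ has error at least $\frac12-\varepsilon$.
\end{enumerate}
\end{theorem}

\paragraph{Strategy of the proof.}
Very short bars add almost the same mass to both measures being compared, and for
$p>1$ common mass lowers the transport cost, as in the signed transport of
\cite{AMS}. We use them to build rare diagrams, at every scale, that are closer to
each diagram of the opposite class than to those of their own class. The SVM
cannot fit these diagrams, so it gives some of them the maximal weight, and their
votes then outweigh the rest of the sample. Configurations in which the opposite
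class is the closer one appear in the anti-learning examples of \cite{KC}. Rare
points that dominate small balls appear in the examples of inconsistency for
nearest neighbors in \cite{CG}.

\subsection{Construction of the diagrams}

Fix $p>1$. Let $\omega=0$ for $\SW_p$ and $\omega=1$ for $\RW_p$, and substitute
$s=\tan(\theta-\pi/4)$. Up to a common factor, a bar with midpoint $x$ and
half-length $\ell$ projects to $x+s\ell$, and its image under $\iota$ projects to
$x-\omega s\ell$. With these projections,
\[
d^p=\int_\R\W_p^p\;w(s)\,ds,\qquad w(s)=2^{p/2}\pi^{-1}(1+s^2)^{-1-p/2}.
\]
In particular, changing the sign of all midpoints preserves $d$.

\begin{lemma}[\textbf{Transport through common mass}]\label{lem:common}
Let $\Gamma$ be a finite counting measure on $\R$. Let $I$ be the interval between
$x-\omega s$ and $x+s$, and define $I'$ in the same way from $x'$. Then
\[
\W_p^p(\Gamma+\delta_{x+s}+\delta_{x'-\omega s},\
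\Gamma+\delta_{x'+s}+\delta_{x-\omega s})=\sum_U|U|^p,
\]
where $U$ runs over the pieces into which the atoms of $\Gamma$ cut
$I\setminus I'$ and $I'\setminus I$.
\end{lemma}

\begin{proof}
The distribution functions differ by $\pm(\mathbf 1_I-\mathbf 1_{I'})$. So the
intervals between atoms paired by the monotone matching have disjoint interiors
and cover the symmetric difference. By monotonicity, an atom in the interior of
one of them would be an endpoint of a second one that overlaps it. Hence they are
exactly the pieces $U$.
\end{proof}

Let $\delta=1/100$ and $r_0^p=(1+\omega)\int|s|w$. Choose $S$ with
$(1+\omega)\int_{|s|>S}|s|w\le\delta r_0^p$. Choose an integer $B$ with
$\frac2B\int w\le\delta r_0^p$ and $\lambda:=B^{-(p-1)/p}\le2^{-20}$. Set
\[
h_j=B^{-j},\qquad r_j=\lambda^jr_0,\qquad\text{so that }r_j^p=h_j^{p-1}r_0^p .
\]
Let $H\ge S$ be a large number, to be fixed later. We define the diagrams by
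levels.

\emph{Level $0$} consists of the diagrams $A_x$ with one bar, of half-length $1$
and midpoint $x$, where $H\le|x|\le2H$.

\emph{Level $j\ge1$} consists of two diagrams and their mirror images. For
$i=1,2$, the $i$-th diagram has a bar of half-length $1$ with midpoint
$x_{j,i}=2H+2S(2j+i)$. It also has a short bar of half-length $\ell_j\le1$ at each
point of
\[
\Gamma_j=\bigl(h_j\Z\cap[0,T_j]\bigr)\cup\bigl(h_{j+1}\Z\cap[-T_j,0]\bigr).
\]
Thus the short bars are denser on the side opposite to the long bar. Each diagram
is labeled by the sign of the midpoint of its long bar.

\begin{lemma}[\textbf{Distances between the levels}]\label{lem:levels}
One can choose $T_j$ and $\ell_j$, with $2|\Gamma_j|\ell_j\le\varepsilon$, so that
the following hold for any two distinct diagrams whose larger level is $j\ge1$.
\begin{enumerate}
\item If their labels agree, then $d^p\ge\frac74r_j^p$.
\item If their labels differ, then $r_{j+1}^p\le d^p\le\frac54r_j^p$.
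\item If their labels differ and both have level $j$, then $d\le3\lambda r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M_j=|\Gamma_j|$, with $M_0=T_0=0$. Inductively choose $S_j\ge S$ with
\begin{equation}\label{eq:tail}
(M_{j-1}+2)\int_{|s|>S_j}(2|s|)^pw\le\delta r_{j+1}^p,
\end{equation}
and then an integer $T_j\ge T_{j-1}+x_{j,2}+S_j$.

\step{1} Shrinking the short bars. First shrink the short bars of level $j$ to
length zero, so that they become mass common to both measures. By the triangle
inequality for $\W_p$, this changes $d$ by $O(M_j\ell_j)$. So it changes $d^p$ by
at most $\delta r_{j+1}^p$ if $\ell_j$ is small.

If the other diagram has level $1\le i<j$, we next shrink its short bars. Here we
need a choice of $\ell_i$ that works for all $j$. During the motion, each measure
consists of $\Gamma_j$ and $M_i+2$ further atoms. For $|s|\le S_j$ these lie in
$[-T_j,T_j]$. At most $M_i+1$ points of $\Gamma_j$ lie strictly between two atoms
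paired by the monotone matching, so paired atoms are within $(M_i+2)h_j$. At most
$2M_i$ atoms move, each by at most $|s|\ell_i$. Hence $\W_p^p$ changes by at most
\[
2pM_i(M_i+2)^{p-1}\ell_i\,|s|\,h_j^{p-1}.
\]
Since $r_{j+1}^p=\lambda^pr_0^ph_j^{p-1}$, the integral of this against $w$ is at
most $\delta r_{j+1}^p$ for a choice of $\ell_i$ independent of $j$. For
$|s|>S_j$, we match each bar with its image under $\iota$ and use
\eqref{eq:tail}. In total, $d^p$ changes by at most $3\delta r_{j+1}^p$.

\step{2} The limiting distances. Lemma~\ref{lem:common} now applies. For
$|s|\le S$, the intervals $I$ and $I'$ have disjoint interiors, and each lies on
the same side of $0$ as its long bar. For $|s|\le S_j$, both lie in $[-T_j,T_j]$.
An interval $I$ cut by $h\Z$ costs between $(|I|-2h)h^{p-1}$ and $|I|h^{p-1}$, and
further cuts lower the cost.

If the labels agree, then the atoms on their common side lie in $h_j\Z$. So the
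limiting value of $d^p$ is at least $2(1-2\delta)r_j^p$. In every case the atoms
lie in $h_{j+1}\Z$, so it is at least $2(1-2\delta)r_{j+1}^p$.

If the labels differ, then for $|s|\le S_j$ both intervals are cut by $h_j\Z$, and
for $|s|\le S$ one of them is cut by $h_{j+1}\Z$. With \eqref{eq:tail}, this gives
at most $(1+\lambda^p+2\delta)r_j^p$. If moreover both levels equal $j$, then all
of $[-T_j,T_j]$ is cut by $h_{j+1}\Z$, which gives at most
$(2+\delta)r_{j+1}^p$. Adding the error of Step~1 proves (1)--(3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

\begin{proof}[Proof of item (1)]
By \cite{Sch}, $d=\|\Phi(\cdot)-\Phi(\cdot)\|^2$ for a continuous injection
$\Phi$ of the $\sigma$-compact space $\Dfin$ into a separable Hilbert space. On
such a Hilbert space, the Gaussian kernel satisfies $\iint k\,d\nu\,d\nu>0$ for
every nonzero finite signed measure $\nu$ \cite{ZGD}. The same then holds for
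$k_\tau$ on $\Dfin$. By duality, its reproducing kernel Hilbert space
$\mathcal H$ is dense in $L^1$ of the marginal of $P$.

Put $c=nC=\sqrt n$. Summing the equality in \eqref{eq:hinge} gives
$\|f-b\|_{\mathcal H}^2\le c$. Summing the inequality then gives
$R_n(f)\le R_n(h)+\|h\|_{\mathcal H}/\sqrt c$ for every $h\in\mathcal H$. The
usual Rademacher bound for a ball of $\mathcal H$ shows that
$R(\hat f)-R_n(\hat f)=O(\sqrt{c/n})$ in probability. Hence $R(\hat f)\to R^*$.
\end{proof}

\begin{proof}[Proof of item (2)]
Give mass $1-\varepsilon$ to level $0$ and mass $\varepsilon2^{-j}$ to level $j$,
uniformly within each level. Let $J=\lfloor\log_2\sqrt n\rfloor$. With high
probability, the following hold.
\begin{itemize}
\item Each diagram of level $1\le j\le J$ appears at least
$n\varepsilon2^{-j}/8$ times.
\item No level above $4J$ appears.
\item The sampled midpoints of level $0$ are at least $n^{-3}$ apart.
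\end{itemize}
Fix such a sample and any solution. Let $W_j$ be the sum of the $\alpha_i$ over
level $j$. The positive constants $c_1,c_2,\dots$ below do not depend on $H$,
$n$, $\tau$ or $C$.

\step{1} The rare diagrams receive large weights. We claim that, for
$1\le j\le J$,
\begin{equation}\label{eq:forced}
W_j\ge\min\{C,2\},\qquad\text{and}\qquad
W_j\ge Cn\varepsilon2^{-j}/8\ \text{ if }\tau\ge r_j .
\end{equation}
Let $\Sigma_j$ be the sum of $yf$ over the four diagrams of level $j$; the offset
cancels in it. By Lemma~\ref{lem:levels}(1)--(2), each sample point of another
level contributes at most $0$. With $u=r_j/\tau$, a sample point of level $j$
contributes at most $\alpha_i(1+e^{-u}-2e^{-3\lambda u})$. This is always at most
$2\alpha_i$, and for $u\le1$ it is at most $\alpha_i(6\lambda-\frac12)u\le0$. If
$\Sigma_j<4$, then one of the four diagrams has $yf<1$, and by \eqref{eq:kkt} all
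its copies have weight $C$. This proves \eqref{eq:forced}.

\step{2} Mirror pairs. For $x\in[H,2H]$, let $\Delta(x)=f(A_x)-f(A_{-x})$. If both
diagrams are classified correctly, then $\Delta(x)>0$. It suffices to show that
both are classified correctly for at most a fraction $\varepsilon$ of the values
of $x$, since the error is then at least
$(1-\varepsilon)^2/2\ge\frac12-\varepsilon$. By Lemma~\ref{lem:levels}, a sample
point of level $j\ge1$ contributes at most $-\alpha_i\psi(r_j/\tau)$ to
$\Delta(x)$, whatever its label, where
\[
\psi(u)=e^{-(5/4)^{1/p}u}-e^{-(7/4)^{1/p}u}\ge c_1ue^{-2u}.
\]
For level $0$, Lemma~\ref{lem:common} gives $d(A_x,A_{x+t})=D(t)$, where
$D(t)^p=2\int\min\{|t|,(1+\omega)|s|\}^pw$. Therefore
\begin{equation}\label{eq:D}
D(t)\ge c_2\min\{1,|t|\},\qquad0\le D(\infty)-D(t)\le\frac{c_3}{1+|t|}.
\end{equation}

\step{3} The case $\tau\ge r_J$. Let $j\ge1$ be minimal with $r_j\le\tau$. Then
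$2^{-j}r_j/\tau\ge c_4\min\{\tau,1/\tau\}$. This is clear for $j=1$, and for
$j\ge2$ it follows from $r_j/\tau\ge\lambda$ and
$2^{-j}\ge\lambda^j\ge\lambda\tau/r_0$. By \eqref{eq:forced}, the positive levels
contribute at most $-c_5\varepsilon Cn\min\{\tau,1/\tau\}$ to every $\Delta(x)$.

The absolute value of the contribution of level $0$ has mean over $x$ at most
\[
\frac{2Cn}H\int_{-4H}^{4H}\bigl(e^{-D(t)/\tau}-e^{-D(\infty)/\tau}\bigr)dt
\le c_6\,Cn\,\frac{\log H}H\,\min\{\tau,1/\tau\}.
\]
Indeed, by \eqref{eq:D} the integrand is at most
$e^{-c_2\min\{1,|t|\}/\tau}\min\{1,c_3/(\tau(1+|t|))\}$. We fix $H$ so large that
$c_6\log H/H\le c_5\varepsilon^2$. By Markov's inequality, $\Delta(x)>0$ for at
most a fraction $\varepsilon$ of the values of $x$.

\step{4} The case $\tau<r_J$. Let $J'=\lceil J/2\rceil$. Since
$\lambda\le2^{-20}$, we have $r_{J'}=O(n^{-5})$ and $r_{J'}/\tau\ge c_7n^5$. We
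discard the fraction $O(n^{-2})$ of values of $x$ for which $x$ or $-x$ is within
$n^{-3}$ of a sampled midpoint of level $0$. Let $\alpha^*=\max_i\alpha_i$, which
is positive by \eqref{eq:forced}.

Suppose that some sample point of level at least $J'$ has weight at least
$\alpha^*/n^2$. Its level is at most $4J$, so
\[
\Delta(x)\le-c_1\frac{\alpha^*}{n^2}\lambda^{3J}e^{-2r_{J'}/\tau}
+n\alpha^*e^{-c_2n^{-3}/\tau}.
\]
This is negative for large $n$, because $\lambda^{3J}$ is at least a fixed power
of $1/n$, whereas $(c_2n^{-3}-2r_{J'})/\tau\ge n$.

Otherwise, the levels from $J'$ on have total weight at most $\alpha^*/n<C$. Then
\eqref{eq:forced} forces $W_J\ge2$, so $\alpha^*\ge2n$. By
Lemma~\ref{lem:levels} and \eqref{eq:D}, distinct diagrams among $A_{\pm x}$ and
the sample points of level below $J'$ are at distance at least $r_{J'}$. Hence
$f(A_{\pm x})=b+O(\alpha^*/n)$. At a sample point of weight $\alpha^*$, condition
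\eqref{eq:kkt} gives
\[
1\ge y_if(x_i)\ge\alpha^*-|b|-O(\alpha^*/n).
\]
Thus $|b|\ge\alpha^*/2$, and $A_x$ and $A_{-x}$ receive the same label.
\end{proof}

\section{Concluding remarks}

For the SVM, the consequences of losing the CND property depend on the data in a
precise way. On diagrams with a fixed number of points and a density, the kernels
of order $1<p\le2$ are consistent once the bandwidth is tuned. This gives a
guarantee for the indefinite kernels that performed best in \cite{UP}. Above $p=2$
the guarantee is lost even for such data, and without assumptions on the data it
is lost for every $p>1$.

Two questions remain open. Theorem~\ref{thm:tangent}(2) concerns global maximizers
and bandwidths above the sampling scale, and we do not know whether it extends to
smaller bandwidths or to the stationary points that a given solver returns.
Theorem~\ref{thm:universal}(2) uses diagrams of unbounded cardinality and extent,
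and we do not know whether the orders $1<p\le2$ are consistent for all
distributions of diagrams with at most $N$ points.

\end{document}
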